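# A Short Proof of the Complexity Bounds for Conjunctive Query Entailment in SHIQ

Claude

*Autonomous unpublished manuscript*

## Abstract

Glimm, Horrocks, Lutz, and Sattler showed that entailment of unions of conjunctive queries over SHIQ knowledge bases, with transitive roles allowed in the query, is in 2ExpTime. They also showed that its data complexity is in co-NP, under the usual assumption that ABox concepts are literals. We give a short, self-contained proof of both bounds. It needs no query rewriting, no tree automata, and no consistency algorithm for another logic. For a knowledge base of size $m$ with $t$ transitive role names and a query of size $n$, the algorithm takes time $2^{p(m)(n+t)^{O(n)}}$ for a polynomial $p$. For bounded $t$, this gives the formula $2^{p(m)2^{p(n)}}$ of the original paper. We show that, for unbounded $t$, that formula cannot hold with a polynomial that is independent of the query.

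## 1. Introduction

A Description Logic (DL) knowledge base describes a class of relational structures by general axioms and by assertions about named individuals. A query is entailed if it holds in every structure of this class. The combined complexity of entailment takes the knowledge base and the query as input. The data complexity takes only the assertions.

Conjunctive queries over the DL SHIQ are difficult because of transitive roles. Counter-models can be taken to be forests, but one query atom may stretch over an arbitrarily long path, so even cyclic queries can have matches. Glimm, Horrocks, Lutz, and Sattler (2008) solved the problem by rewriting the query, in six stages, into tree-shaped and ground queries. They obtained a 2ExpTime bound for combined complexity and a co-NP bound for data complexity.

We prove both bounds from one observation. If a structure is cut at a single element, then each query atom needs at most one fact from the far side of the cut. A match with $n$ atoms therefore sees the far side only through a pattern of at most $n$ facts. We label each element with a set of such patterns and impose one condition on each edge. Any match in a forest can then be pushed, one leaf at a time, towards the named individuals, where it is detected by inspection. Suitable labels are found by type elimination.

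The proof covers the whole original setting: unions of possibly unconnected queries, constants, equality atoms, negative assertions, numbers in binary, and no unique name assumption.

One formula needs a correction. Theorem 32 of Glimm et al. states the running time as $2^{p(m)2^{p(n)}}$. Their argument runs an exponential-time test on a knowledge base of size $p(m)^{p(n)}$, so it supports a bound of the form $2^{p(m)^{p(n)}}$. This is the bound described in words in their abstract: single exponential in the knowledge base for each query, and double exponential overall. We prove this bound, and we prove the stated formula when the number of transitive roles is bounded. Without that restriction, the formula is false if $p$ is one fixed polynomial (Proposition 11).

Section 2 fixes notation and Section 3 discusses related work. Section 4 illustrates the idea, Section 5 characterizes non-entailment, and Section 6 derives the complexity results. Complete proofs are in the appendix.

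## 2. Preliminaries

### 2.1 Syntax and Semantics of SHIQ

We use concept names $A,B$, role names, and individual names $a,b$. Some role names are designated as transitive. A *role* is a role name or its inverse, and it is *transitive* if that name is. A *role hierarchy* $\mathcal R$ is a finite set of inclusions $r\sqsubseteq s$. We write $\sqsubseteq^*$ for the least preorder that contains $\mathcal R$ and is preserved by inverting both sides. A role $r$ is *simple* if there is no transitive $s\sqsubseteq^* r$.

*Concepts* are built from concept names, $\top$, and $\bot$ with $\neg$, $\sqcap$, $\sqcup$, $\exists r.C$, $\forall r.C$, and, for simple $r$, the number restrictions ${\geqslant}k\,r.C$ and ${\leqslant}k\,r.C$. Numbers are written in binary. A *literal* is a concept name or its negation.

A *knowledge base* $\mathcal K=(\mathcal T,\mathcal R,\mathcal A)$ consists of a finite set $\mathcal T$ of concept inclusions $C\sqsubseteq D$ (the TBox), a role hierarchy, and a finite set $\mathcal A$ of assertions $C(a)$, $r(a,b)$, $\neg r(a,b)$, and $a\not\doteq b$ (the ABox). Interpretations $\mathcal I=(\Delta^{\mathcal I},\cdot^{\mathcal I})$ and models are defined as usual. They may be infinite, they interpret transitive roles by transitive relations, and they may give several names to one element.

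### 2.2 Unions of Conjunctive Queries

A *term* is a variable or an individual name. A Boolean *conjunctive query* is a finite set of atoms $C(u)$, $r(u,u')$, and $u\approx u'$ over terms, read as an existentially quantified conjunction. A *union of conjunctive queries* (UCQ) $q$ is a finite disjunction of such queries. We write $\mathcal K\models q$ if every model of $\mathcal K$ satisfies $q$. A model that does not satisfy $q$ is a *counter-model*. Queries with answer variables reduce to Boolean ones by substituting each tuple of individual names.

Throughout, $m$ and $n$ are the sizes of the input knowledge base and query, and $t\le m$ is the number of transitive role names in the knowledge base. We assume $n\ge3$.

### 2.3 A Normal Form

**Lemma 1.** *In polynomial time, and without changing whether $\mathcal K\models q$, we can arrange the following.*

1. *Each axiom of $\mathcal T$ is an inclusion between Boolean combinations of concept names, or $A\sqsubseteq{\geqslant}k\,r.B$ with $r$ arbitrary, or $A\sqsubseteq{\leqslant}k\,r.B$ with $r$ simple.*
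2. *The ABox has only assertions $A(a)$ and $r(a,b)$.*
3. *Concept atoms of $q$ use only concept names, and equality atoms use only individual names.*

*No role names are added, the old disjuncts gain no atoms, and each new disjunct has at most three atoms. If all concepts in the input ABox are literals, then the new TBox does not depend on the ABox, and the ABox contributes only disjuncts with one atom.*

Besides naming subconcepts, the transformation turns universal restrictions and negative assertions into disjuncts that detect their violation. Transitivity then has to be handled only once, in the query.

From now on, $\mathcal K$ and $q$ are in this form, while $m,n,t$ still refer to the original input. Let $\Sigma$ be the set of concept and role names in $\mathcal T$ and $\mathcal R$. Let $\mathsf{Ind}$ be the set of individual names in $\mathcal K$ and $q$, with one name added if there is none.

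## 3. Related Work

Glimm et al. (2008) apply collapsing, split, loop, and forest rewritings to the query, then roll up and ground the results. They translate the resulting knowledge bases into ALCQIb and use the algorithm of Tobies (2001). Calvanese, Eiter, and Ortiz (2007) treat more general queries with alternating tree automata. Bednarczyk and Rudolph (2019) reduce such queries, with numbers in binary, to satisfiability in DLs with path expressions. These last two approaches address combined complexity. Jung, Lutz, Martel, and Schneider (2018) obtain both bounds for a logic that has path expressions but no counting.

The closest method is the knot technique, which annotates trees of depth one with information about the query. It was worked out for SH by Ortiz, Šimkus, and Eiter (2008), and for ALCH and ALCHI by Eiter, Lutz, Ortiz, and Šimkus (2009a). Labeling elements with small queries is also familiar from the unary negation fragment (ten Cate & Segoufin, 2013; Jung et al., 2018) and from recent work on transitive roles (Gogacz, Murlak, Przybyłko, Rogova, & Skrzypczak, 2026). Gutiérrez-Basulto, Gutowski, Ibáñez-García, and Murlak (2024) factorize queries over graphs glued at single nodes. Type elimination is due to Pratt (1979), and we take the use of dominoes from Rudolph, Krötzsch, and Hitzler (2012).

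The simplification here comes from Lemma 2 and from attaching patterns to elements as actual facts. Together, they replace the analysis of how a query can lie in a forest by one semantic test on one edge.

Proposition 11 uses transitive subroles to compare addresses, as in the lower bounds of Glimm and Kazakov (2008) and Eiter, Lutz, Ortiz, and Šimkus (2009b). We use digits with many values, so that the query can stay fixed.

## 4. Cutting a Match by Example

Let $s$ be transitive with $s\sqsubseteq r$, and consider the cyclic query $\{r(x,y),\,r(x,z),\,g(y,z)\}$. Take a structure with an $s$-path from $a$ through $d$ to $e$, followed by the facts $s(e,f)$ and $g(e,f)$. Mapping $x,y,z$ to $a,e,f$ gives a match.

Now cut the structure at $d$. From the part beyond $d$, the three atoms need the facts $s(d,e)$, $s(d,f)$, and $g(e,f)$, respectively. So we may discard that part, however large it is, and attach at $d$ a copy of
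$$\{s(x_0,x_1),\ s(x_0,x_2),\ g(x_1,x_2)\}$$
with $x_0$ placed on $d$. The query still has a match. The attached pattern is cyclic, and we never need to make it tree-shaped.

## 5. Certificates for Non-Entailment

### 5.1 Facts and Cuts

A *fact* is an expression $A(d)$ or $r(d,e)$, where $d$ and $e$ are arbitrary objects, called *elements*. We identify $r^-(d,e)$ with $r(e,d)$. The *closure* $\Gamma^*$ of a set $\Gamma$ of facts is its least superset that is closed under the inclusions of $\mathcal R$ and under transitivity of the transitive roles. We identify a model of $\mathcal R$ with the closed set of facts true in it.

An *$s$-path* in $\Gamma$ from $d_0$ to $d_k$ is a sequence of facts $r_1(d_0,d_1),\dots,r_k(d_{k-1},d_k)$ from $\Gamma$ with $k\ge1$ and all $r_i\sqsubseteq^* s$. We use three properties of closures.

- **(F1)** Each fact of $\Gamma^*$ is in the closure of a finite subset of $\Gamma$.
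- **(F2)** If $h$ is a map on elements with $h(\Gamma)\subseteq\Theta^*$, then $h(\Gamma^*)\subseteq\Theta^*$.
- **(F3)** $\Gamma^*$ has the same concept facts as $\Gamma$. It contains $r(d,e)$ iff $r'(d,e)\in\Gamma$ for some $r'\sqsubseteq^* r$, or $\Gamma$ has an $s$-path from $d$ to $e$ for some transitive $s\sqsubseteq^* r$.

The first two follow by induction on derivations. For (F3), the facts described include $\Gamma$, are derivable from $\Gamma$, and form a closed set.

Given an interpretation of the individual names, a *match* of a disjunct in $\Gamma$ is an extension $\pi$ to its variables that satisfies the equality atoms and sends all other atoms into $\Gamma^*$. A match of $q$ is a match of one of its disjuncts.

**Lemma 2 (Cut).** *Suppose that no element other than $d$ occurs in both $\Gamma$ and $\Theta$. For each $\alpha\in(\Gamma\cup\Theta)^*\setminus\Gamma^*$, there is one fact $\beta\in\Theta^*$ with $\alpha\in(\Gamma\cup\{\beta\})^*$. The name used in $\beta$ is that of $\alpha$ or a transitive role name.*

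The reason is that a shortest path changes sides at most once.

### 5.2 Patterns and Dominoes

Call a name in $\Sigma$ *relevant* if it is a transitive role name or occurs in a disjunct with more than three atoms. At most $n+t$ names are relevant. This notion serves only to sharpen the running time.

**Definition 3.** A *pattern* is a set of at most $n$ facts over the elements $x_0,\dots,x_{2n}$, with names from $\Sigma$, that has at most three facts or uses only relevant names. A pattern $\varphi$ *holds at $d$ in $\Gamma$* if $h(\varphi)\subseteq\Gamma^*$ for some $h$ with $h(x_0)=d$.

A *type* $\tau$ is any set of patterns. We write $A\in\tau$ for $\{A(x_0)\}\in\tau$. The set of facts $\tau[d]$ consists of one copy of each $\varphi\in\tau$, with $x_0$ renamed to $d$ and all other elements fresh.

The number $P$ of patterns satisfies
$$P\le\big(|\Sigma|(2n+1)^2+1\big)^3+\big((n+t)(2n+1)^2+1\big)^n. \tag{1}$$

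**Definition 4.** A *domino* is a triple $\delta=(\tau,\rho,\tau')$, where $\tau,\tau'$ are types and $\rho$ is a set of roles over $\Sigma$ that is upward closed under $\sqsubseteq^*$. Its *inverse* $\delta^-$ exchanges the two types and inverts all roles. Put $\rho(d,e)=\{r(d,e)\mid r\in\rho\}$. The domino is *safe* if, for distinct $d$ and $e$,
$$\text{every pattern that holds at } d \text{ in } \rho(d,e)\cup\tau'[e] \text{ belongs to } \tau.$$

A *star* for $\tau$ is a family of dominoes with first component $\tau$, repetitions allowed, such that:

- the concept names in $\tau$, read as a truth assignment, satisfy the Boolean inclusions of $\mathcal T$;
- for each axiom $A\sqsubseteq{\geqslant}k\,r.B$ (respectively $A\sqsubseteq{\leqslant}k\,r.B$) with $A\in\tau$, at least (at most) $k$ members $(\tau,\rho,\tau')$ have $r\in\rho$ and $B\in\tau'$.

For a set $L$ of dominoes, a non-empty finite family is *$L$-completable* if it can be made a star by adding finitely many dominoes from $L$, again with repetitions allowed.

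In a model $\mathcal I$ of $\mathcal R$ whose elements $d$ carry types $\tau_d$, each pair of elements, equal or not, determines the domino
$$\delta(d,e)=\big(\tau_d,\ \{r \text{ over } \Sigma\mid (d,e)\in r^{\mathcal I}\},\ \tau_e\big).$$

### 5.3 Certificates and Their Correctness

**Definition 5.** A *core* is a model $\mathcal C$ of $\mathcal R$ and $\mathcal A$, over the names in $\mathcal K$ and $q$, in which every element has a name in $\mathsf{Ind}$. Each element $d$ carries a type $\tau_d$ such that, for $A\in\Sigma$, we have $A\in\tau_d$ iff $d\in A^{\mathcal C}$.

A *certificate* consists of a core $\mathcal C$ and a set $L$ of safe dominoes such that:

- **(C1)** for each $\delta\in L$, the one-member family $(\delta^-)$ is $L$-completable;
- **(C2)** for each $d\in\Delta^{\mathcal C}$, the family $(\delta(d,e))_{e\in\Delta^{\mathcal C}}$ is $L$-completable;
- **(C3)** $q$ has no match in $\mathcal C\cup\bigcup_{d\in\Delta^{\mathcal C}}\tau_d[d]$.

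**Theorem 6.** *$\mathcal K\not\models q$ iff there is a certificate.*

A certificate can be read off from any counter-model. Conversely, (C1) and (C2) let us grow a model from the core. Lemma 2 and safety move any match in that model back to the core, where (C3) excludes it.

## 6. The Decision Procedure

**Lemma 7.** *Whether a family $S$ is $L$-completable can be decided in time polynomial in the sizes of $S$ and $L$ and in $2^{|\mathcal T|^2}$.*

The procedure has two steps.

1. Start with all safe dominoes. Repeatedly delete a domino $\delta$ for which $(\delta^-)$ is not completable with the remaining ones. Call the final set $L_\infty$.
2. Answer "not entailed" iff some core satisfies (C2) and (C3) with $L=L_\infty$.

The set $L_\infty$ satisfies (C1). Since completability is monotone in $L$, no member of a set of safe dominoes satisfying (C1) is ever deleted. The set $L$ of any certificate can therefore be enlarged to $L_\infty$. By Theorem 6, the procedure is correct.

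### 6.1 Combined Complexity

Enumerating the cores gives the first bound.

**Theorem 8.** *There is a polynomial $p$ such that UCQ entailment in SHIQ is decidable in deterministic time $2^{p(m)(n+t)^{O(n)}}$, and hence in time $2^{(m+n)^{O(n)}}$.*

For bounded $t$, we have $(n+t)^{O(n)}=2^{O(n\log n)}$, which gives a bound of the form $2^{p(m)2^{p(n)}}$.

### 6.2 Data Complexity

Guessing the core gives the second bound.

**Theorem 9.** *Fix a SHIQ TBox, a role hierarchy, and a UCQ. For input ABoxes whose concepts are literals, entailment is in co-NP.*

Conjunctive query entailment is 2ExpTime-hard already for ALCI (Lutz, 2008), and co-NP-hard in data complexity already for ALE (Schaerf, 1993). Both logics are fragments of SHIQ.

**Corollary 10.** *UCQ entailment in SHIQ is 2ExpTime-complete. For ABoxes whose concepts are literals, it is co-NP-complete in data complexity.*

### 6.3 The Dependence on Transitive Roles

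The parameter $t$ cannot be dropped from Theorem 8. The following statement is not used in the upper bounds.

**Proposition 11.** *There are no polynomial $p$ and function $f$ such that UCQ entailment in SHIQ is decidable in deterministic time $2^{p(m)f(n)}$. This holds even without number restrictions.*

With $N$ transitive subroles, one query atom can test whether two digits in base $N$ are equal. A fixed query can thus compare addresses on a tape of length $N^k$.

## 7. Conclusions

Both upper bounds for UCQ entailment in SHIQ follow from one cut lemma and one elimination procedure. Transitivity enters the query argument only through the cut lemma, and counting enters only through stars. The bounds differ in whether the core is enumerated or guessed. The argument depends on each anonymous tree meeting the rest of the model in a single element, so it does not cover nominals or entailment over finite models.

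## Appendix A. Complete Proofs

### A.1 The Upper Bounds

**Proof of Lemma 1.** Express all concepts with $\top$, $\neg$, $\sqcap$, and ${\geqslant}k\,r.D$ for $k\ge1$. Here $\exists r.D$ is written ${\geqslant}1\,r.D$, so $r$ is simple whenever $k>1$.

Consider the concepts of $\mathcal T$ and $q$ and the non-literal concepts of $\mathcal A$. Give each of their subconcepts $C$ a fresh name $A_C$, except that a concept name stands for itself. If the outermost constructor of $C$ is Boolean, define $A_C$ by Boolean inclusions. For $C={\geqslant}k\,r.D$, take another fresh name $\bar A_C$ and add
$$\bar A_C\equiv\neg A_C,\qquad A_C\sqsubseteq{\geqslant}k\,r.A_D,\qquad \bar A_C\sqsubseteq{\leqslant}(k-1)\,r.A_D.$$
By induction, these axioms hold exactly when the new names have their intended extensions. We may therefore replace the concepts by their names.

Next, delete each axiom $A\sqsubseteq{\leqslant}0\,r.B$ and add the disjunct $\{A(x),r(x,y),B(y)\}$ to $q$. Likewise, replace the assertions $\neg A(a)$, $\neg r(a,b)$, and $a\not\doteq b$ by the disjuncts $\{A(a)\}$, $\{r(a,b)\}$, and $\{a\approx b\}$. Each new disjunct holds exactly when the deleted statement fails, so the counter-models do not change. The remaining at-most restrictions are on simple roles.

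Finally, remove equality atoms that contain a variable by substitution. An empty disjunct counts as true. The additional claims can be read off from the construction. ∎

**Proof of Lemma 2.** If $\alpha\in\Theta^*$, take $\beta=\alpha$. Otherwise, by (F3), $\alpha$ is a fact $r(e,f)$, and $\Gamma\cup\Theta$ has an $s$-path from $e$ to $f$ for some transitive $s\sqsubseteq^* r$.

Take a shortest such path, and assign each of its facts to one of $\Gamma,\Theta$ that contains it. The path can change sides only at $d$. It has $d$ as an inner element at most once, since we could otherwise remove a cycle. It does change sides, because $\alpha\notin\Gamma^*\cup\Theta^*$. Hence one of $s(e,d)$ and $s(d,f)$ is in $\Gamma^*$ and the other is in $\Theta^*$. Take the latter as $\beta$. ∎

**Proof of Theorem 6.** *From a counter-model to a certificate.* Let $\mathcal I$ be a counter-model. Let $\tau_d$ be the set of patterns that hold at $d$ in $\mathcal I$, and put $L=\{\delta(d,e)\mid d,e\in\Delta^{\mathcal I}\}$. The restriction of $\mathcal I$ to the elements named in $\mathsf{Ind}$, and to the names in $\mathcal K$ and $q$, is a core $\mathcal C$.

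By the choice of $\tau_d$, the set $\tau_d[d]$ maps into $\mathcal I$ by a map that fixes $d$. Thus the set in (C3) maps into $\mathcal I$ by a map that fixes the core. By (F2), a match there would give a match in $\mathcal I$, so (C3) holds.

Similarly, let $\delta(d,e)=(\tau_d,\rho,\tau_e)$ and let $d',e'$ be distinct. Then $\rho(d',e')\cup\tau_e[e']$ maps into $\mathcal I$ with $d'\mapsto d$ and $e'\mapsto e$. By (F2), every pattern that holds at $d'$ in this set is in $\tau_d$. So all dominoes in $L$ are safe.

Since $\mathcal I\models\mathcal T$, the family $(\delta(d,e))_{e\in\Delta^{\mathcal I}}$ is a star for each $d$. Every non-empty finite subfamily is $L$-completable: add enough of the other members to meet the at-least restrictions, and note that the at-most restrictions hold in every subfamily. This gives (C2). It also gives (C1), because $\delta(e,d)^-=\delta(d,e)$.

*From a certificate to a model.* Start with the elements and facts of $\mathcal C$, and process each element $d$ once, in breadth-first order.

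- If $d$ is in the core, complete $(\delta(d,e))_{e\in\Delta^{\mathcal C}}$ to a star by (C2).
- If $d$ was created by $\delta\in L$, complete $(\delta^-)$ to a star by (C1).

For each added member $(\tau_d,\rho,\tau')$, create a fresh *child* $e$ of $d$ with $\tau_e=\tau'$. Add the facts $\rho(d,e)$, and $A(e)$ for all $A\in\tau'$.

Let $\Gamma$ be the set of all facts obtained. Let $\mathcal J$ be the interpretation on all these elements with the facts $\Gamma^*$ and with individual names as in $\mathcal C$. It satisfies $\mathcal R$ and $\mathcal A$.

For $A\in\Sigma$, we have $A(d)\in\Gamma$ iff $A\in\tau_d$. The star chosen for $d$ has one member for each child of $d$, and one for its parent or, if $d$ is in the core, one for each core element. These members record exactly the role facts over $\Sigma$ at $d$ in $\Gamma$. So $\Gamma$ satisfies $\mathcal T$.

Since $\Gamma$ is closed under role inclusions, (F3) shows that passing to $\Gamma^*$ adds only facts for non-simple roles. Such facts cannot violate an axiom in normal form. Hence $\mathcal J\models\mathcal K$.

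*The model does not satisfy $q$.* Consider finite sets $W\subseteq\Delta^{\mathcal J}$ that contain the core and are closed under taking parents. Put
$$\Gamma_W=\{\alpha\in\Gamma\mid\text{all elements of }\alpha\text{ are in }W\}\ \cup\ \bigcup_{d\in W}\tau_d[d].$$
Suppose $\mathcal J\models q$. By (F1), some disjunct $c$ has a match $\pi$ in some $\Gamma_W$. Choose $W$ as small as possible.

By (C3), $W$ contains an element outside the core. Choose such an element $e$ with no child in $W$. Let $d$ be its parent, let $(\tau_d,\rho,\tau_e)\in L$ be the domino that created it, and put $V=W\setminus\{e\}$. The concept facts of $e$ are in $\tau_e[e]$, so
$$\Gamma_W=\Gamma_V\cup\Theta,\qquad\text{where }\Theta=\rho(d,e)\cup\tau_e[e].$$
The two parts share no element other than $d$.

Apply Lemma 2 to each fact of $\pi(c)$ that is not in $\Gamma_V^*$. This gives a set $G\subseteq\Theta^*$, with no more facts than $c$ has atoms, such that $\pi$ is a match in $\Gamma_V\cup G$. The names in $G$ belong to $\Sigma$, as those of $\Theta$ and $\mathcal R$ do. Each of them occurs in $c$ or is transitive, so all are relevant if $c$ has more than three atoms.

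Renaming $d$ to $x_0$, and the other elements of $G$ injectively to elements among $x_1,\dots,x_{2n}$, therefore turns $G$ into a pattern. This pattern holds at $d$ in $\Theta$. By safety it belongs to $\tau_d$, so $\tau_d[d]\subseteq\Gamma_V$ contains a copy of $G$ attached at $d$.

Let $h$ send the elements of $G$ other than $d$ to their counterparts in that copy, and fix everything else. The elements moved are not in the core and do not occur in $\Gamma_V$. Hence $h$ fixes all named elements and $h(\Gamma_V\cup G)\subseteq\Gamma_V$. By (F2), $h\circ\pi$ is a match in $\Gamma_V$. This contradicts the choice of $W$. ∎

**Proof of Lemma 7.** Check the Boolean inclusions directly. For the number restrictions, associate with a family the vector of the counts in Definition 4, each capped at $2^{|\mathcal T|}$. All numbers in $\mathcal T$ are below this cap, so the vector determines whether the restrictions hold.

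The effect of adding a domino depends only on the current vector and that domino. We therefore ask whether a vector that meets the restrictions is reachable from the vector of $S$, by adding dominoes of $L$ with the right first component. This is reachability in a graph with at most $(2^{|\mathcal T|}+1)^{|\mathcal T|}$ vertices. ∎

**Proof of Theorem 8.** Let $M\ge n$ be a bound, polynomial in $m+n$, on the size of the normalized input. There are at most $2^{2P+2M}$ dominoes. A core has at most $M$ elements, so there are $2^{O(M^3+MP)}$ cores up to isomorphism.

Each test of safety or of (C3) concerns a set of facts with $O(MnP)$ elements. We compute its closure and try all assignments to at most $2n+1$ variables, for each pattern or disjunct. This takes time $(MnP)^{O(n)}$.

Each round of Step 1 except the last deletes a domino. By Lemma 7, each completability test takes time $2^{O(M^2+P)}$. The total time is thus $2^{M^{O(1)}P}$, which by (1) is $2^{p(m)(n+t)^{O(n)}}$. ∎

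**Proof of Theorem 9.** By Lemma 1, the normalized TBox, the set $\Sigma$, and the relevant names do not depend on the ABox. Neither do the patterns and $L_\infty$.

A core has size polynomial in the ABox, and so does the set of facts in (C3). We guess a core and verify Definition 5 for $L=L_\infty$. Condition (C2) takes polynomial time by Lemma 7. Condition (C3) takes polynomial time because there are linearly many disjuncts, each with a bounded number of variables. So non-entailment is in NP. ∎

### A.2 Proof of Proposition 11

Suppose that such an algorithm exists, with $p$ of degree $\ell\ge1$, and put $k=3\ell+2$. By the time hierarchy theorem (Hartmanis & Stearns, 1965), there is a language
$$X\in\mathrm{DTIME}(2^{N^k})\setminus\mathrm{DTIME}(2^{N^{k-1}}),$$
where $N$ denotes the input length. We reduce $X$ in polynomial time to non-entailment of one fixed UCQ, with $m=O(N^3)$. This decides $X$ in time $2^{O(N^{3\ell})}$, a contradiction.

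**The machine.** Every language in $\mathrm{DTIME}(2^{N^k})$ is accepted by an alternating Turing machine in space $O(N^k)$ (Chandra, Kozen, & Stockmeyer, 1981). Take such a machine for $X$, with the standard normalizations: it has one tape, all computations halt, and each non-halting configuration has two successors. For large $N$, configurations are words of length exactly $N^k$ over a fixed alphabet $\Lambda$.

A *row* is a word of $N^k$ pairs from $\Lambda^2$. Its two components are its *old* and *new* word. There is a deterministic finite automaton with $O(N)$ states that reads a row from one of three entry states:

- From $z_0$, it checks that the new word is the initial configuration.
- From $z_i$ with $i\in\{1,2\}$, it checks that the new word is the $i$-th successor of the old word, provided that the old word is a non-halting configuration.

Its last state also records whether the new configuration is accepting, rejecting, existential, or universal.

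**The knowledge base.** We use concept names $Z_z$ for the automaton states, $\mathsf{Old}_a$ and $\mathsf{New}_a$ for $a\in\Lambda$, and $D_{i,j}$ for $1\le i\le k$ and $0\le j<N$. The name $D_{i,j}$ says that digit $i$ of a cell's address is $j$. Abbreviate
$$\mathsf{Zero}=D_{1,0}\sqcap\dots\sqcap D_{k,0},\qquad \mathsf{Carry}_i=D_{1,N-1}\sqcap\dots\sqcap D_{i-1,N-1},$$
$$\mathsf{Last}=\mathsf{Carry}_{k+1},\qquad Y_i=\exists\mathsf{step}.(Z_{z_i}\sqcap\mathsf{Zero}),$$
where $\mathsf{Carry}_1=\top$. Let $E_z$ be $\bot$ if state $z$ reports a failed check or a rejecting configuration. Otherwise let it be $\top$, $Y_1\sqcup Y_2$, or $Y_1\sqcap Y_2$ for an accepting, existential, or universal configuration, respectively.

The ABox is $\{(Z_{z_0}\sqcap\mathsf{Zero})(o)\}$. The TBox has the following axioms, where $z'$ is the state reached from $z$ on $(a,b)$, and $j\ne j'$:
$$\begin{aligned}
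Z_z&\sqsubseteq\textstyle\bigsqcup_{a,b\in\Lambda}(\mathsf{Old}_a\sqcap\mathsf{New}_b),\\
Z_z\sqcap\mathsf{Old}_a\sqcap\mathsf{New}_b\sqcap\neg\mathsf{Last}&\sqsubseteq\exists\mathsf{next}.Z_{z'},\\
Z_z\sqcap\mathsf{Old}_a\sqcap\mathsf{New}_b\sqcap\mathsf{Last}&\sqsubseteq E_{z'},\\
D_{i,j}\sqcap\mathsf{Carry}_i&\sqsubseteq\forall\mathsf{next}.D_{i,(j+1)\bmod N},\\
D_{i,j}\sqcap\neg\mathsf{Carry}_i&\sqsubseteq\forall\mathsf{next}.D_{i,j},\\
D_{i,j}\sqcap D_{i,j'}&\sqsubseteq\bot,\\
D_{i,j}&\sqsubseteq\exists e_{i,j}.\top.
\end{aligned}$$

The transitive role names are $\mathsf{row}$ and $s_0,\dots,s_{N-1}$. The role hierarchy makes each of them symmetric. For all $i$ and $j$, it also contains
$$\mathsf{next}\sqsubseteq\mathsf{row},\quad \mathsf{next}\sqsubseteq s_j,\quad \mathsf{step}\sqsubseteq s_j,\quad e_{i,j}\sqsubseteq s_j,\quad s_j\sqsubseteq\mathsf{same},\quad e_{i,j}\sqsubseteq\mathsf{dig}_i.$$
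There are $O(N^2)$ axioms, each with a bounded number of symbols, so $m=O(N^3)$.

**The query.** It is the union, over all distinct $a,b\in\Lambda$, of
$$\{\mathsf{New}_a(x),\,\mathsf{row}(x,x'),\,\mathsf{step}(x',y'),\,\mathsf{row}(y',y),\,\mathsf{Old}_b(y)\}\ \cup\ \bigcup_{i=1}^k\{\mathsf{dig}_i(x,u_i),\,\mathsf{same}(u_i,v_i),\,\mathsf{dig}_i(y,v_i)\}.$$
It depends only on $k$ and $\Lambda$.

**Correctness.** Suppose there is a counter-model. Starting at $o$, choose a pair of symbols at each cell and follow the existential restrictions for $\mathsf{next}$ and $\mathsf{step}$. The addresses count from $0$ to $N^k-1$, so we obtain a tree of rows.

Let $x$ and $y$ be cells with the same address in a row and in one of its child rows. Let $x'$ be the last cell of the first row and $y'$ the first cell of the second. Rows have at least two cells, so symmetry and transitivity give $\mathsf{row}(x,x')$ and $\mathsf{row}(y',y)$. If digit $i$ of the common address is $j$, take $e_{i,j}$-successors $u_i$ of $x$ and $v_i$ of $y$. An $s_j$-path leads from $u_i$ through $x$ and $y$ to $v_i$, so $\mathsf{same}(u_i,v_i)$ holds.

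All role atoms of the query are now satisfied. As the query is false, the new symbol at $x$ equals the old symbol at $y$. By induction on depth, the new words form a computation tree without rejecting configurations. All computations halt, so the machine accepts.

Conversely, take an accepting computation tree. Represent it by rows of distinct cells with the intended addresses, symbols, and automaton states, choosing the old word of the first row arbitrarily. Give each cell $k$ private leaves without concept names, where leaf $i$ is attached by $e_{i,j}$ and $j$ is digit $i$ of the address. Closing under $\mathcal R$ and transitivity gives a model of the knowledge base.

In this model, $\mathsf{row}$ relates only cells of the same row. A leaf attached by $e_{i,j}$ occurs in no $s_{j'}$-fact with $j'\ne j$. So $\mathsf{same}$ relates two leaves only if they carry the same digit value. In any match, $x$ and $y$ would therefore have the same address in a row and a child row, with the new symbol at $x$ different from the old symbol at $y$. There are no such cells, so this is a counter-model. ∎
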